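\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title{\textbf{Stochastic homogenization of control problems beyond controllability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider control problems with deterministic dynamics and a running cost that oscillates in a stationary ergodic environment. Van-Brunt proved homogenization for static environments and locally controllable dynamics. We show that controllability can be dropped, and that the environment may depend on time, if the velocity sets are open and the cost is coercive and comparable to a function of the control. We also treat compact velocity sets with nonempty interior. If they do not depend on time or position, homogenization holds. If they do, and they grow strictly with a bound on the control, the value functions converge almost everywhere for all but countably many bounds. Exceptional bounds occur: we give an example, with a convex and coercive Hamiltonian, in which homogenization fails although every frozen problem homogenizes. In the static controllable case we remove the earlier convexity and invertibility hypotheses.
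\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much control over the state is needed for a control problem in a random environment to homogenize. Fix $T>0$, a nonempty closed set $U\subset\R^m$ and a probability space $(\Omega,\mathcal F,P)$. Points of $Q=[0,T]\times\R^d$ are written $z=(t,x)$. A \emph{control} is a bounded measurable map $u\colon[t,T]\to U$, and its trajectory is the solution of the \emph{state dynamics}
\begin{equation}\label{dyn}
\dot\gamma(s)=f(s,\gamma(s),u(s)),\qquad \gamma(t)=x .
\end{equation}
For any path $\gamma$ we put $\hat\gamma(s)=(s,\gamma(s))$. Given a \emph{Lagrangian} $L\colon Q\times\R^{1+d}\times U\times\Omega\to\R$ and a terminal cost $\psi$, the cost and the \emph{value function} are
\begin{equation}\label{cost}
J_\e(z,u,\omega)=\int_t^T L\Big(\hat\gamma(s),\frac{\hat\gamma(s)}{\e},u(s),\omega\Big)ds+\psi(\gamma(T)),
\qquad V_\e(z,\omega)=\inf_u J_\e(z,u,\omega).
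\end{equation}
We call the integral in \eqref{cost} the running cost. The field $L(z,\zeta,u,\omega)$ will be stationary and ergodic in the fast variable $\zeta\in\R^{1+d}$, and no mixing is assumed. The environment is \emph{static} if $L$ does not depend on the time component of $\zeta$. The problem \emph{homogenizes} if $V_\e$ converges, almost surely and locally uniformly, to the value function of a problem with a deterministic \emph{effective Lagrangian}.

The function $V_\e$ is the control-theoretic solution of the Hamilton--Jacobi equation
\begin{equation}\label{HJ}
-\partial_tV_\e+H\Big(z,\frac z\e,D_xV_\e,\omega\Big)=0,\qquad
H(z,\zeta,p,\omega)=\sup_{u\in U}\{-f(z,u)\cdot p-L(z,\zeta,u,\omega)\}.
\end{equation}
Local controllability, that is, the ability to move in every direction from every point, corresponds to coercivity of $H$ in $p$. It is lost as soon as a drift is stronger than the control.

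\subsection{Background and earlier results}

For convex coercive Hamiltonians in static media, stochastic homogenization is due to Souganidis \cite{Sou} and to Rezakhanlou and Tarver \cite{RT}. See \cite{LS,AT} for extensions involving macroscopic dependence, viscosity and nonuniform coercivity. Our starting point is the theorem of Van-Brunt \cite[Theorem 1.1]{VB}, which treats \eqref{dyn}--\eqref{cost} directly for nonlinear dynamics $f(x,u)$. It assumes a static environment, local controllability, local invertibility of $u\mapsto f(x,u)$, convex velocity sets, and a coercive minorant of $L$ that is convex in the velocity. Its proof rests on running along a given curve at a slightly different speed. This does not help when a small change of $x$ makes the direction of the curve inadmissible, or when the environment moves.

In space-time ergodic media, Schwab \cite{Sch} treated convex superlinear Hamiltonians, and viscous versions are in \cite{KV,JST1}. In these works all velocities are admissible. Bounded velocities correspond to Hamiltonians of linear growth. Jing, Souganidis and Tran \cite{JST2} homogenized $H=a(\zeta,\omega)|p|$ when $a$ is periodic in space. Results for noncoercive Hamiltonians use additional structure: a drift with small divergence for the G-equation \cite{CS}, the dilations of a Carnot group \cite{DDMM}, or a finite range of dependence together with oriented dynamics that do not depend on the state \cite{DSZ}. For lattice paths with a fixed set of steps, limits in general ergodic environments are obtained in \cite{RAS}.

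We know of no earlier result for general ergodic media in which the constraint on the velocity varies with the macroscopic position and, in addition, controllability fails or the medium depends on time. Theorems \ref{main} and \ref{generic} give such results, and Theorem \ref{counter} shows that there is a real obstruction. It differs from the obstruction in \cite{Zil,FS}, which comes from nonconvexity of $H$. Our Hamiltonian is convex, and the failure is caused by the dependence of the dynamics on the slow variable.

\subsection{Outline of the proof}

As in \cite{VB}, we freeze the macroscopic variable on short time intervals and apply the subadditive ergodic theorem. The cost is unstable under displacements of order $\e$, so the frozen dynamics must reproduce a trajectory exactly. If the velocity lies well inside the convexified velocity set, this can be done by mixing the control with a small amount of another one. Neither an inverse of $f$ nor a change of speed is needed. Paths with such velocities define the effective Lagrangian and give the upper bound on $V_\e$.

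For the lower bound we must show that nothing is gained from velocities near the boundary. Altering the control on a small set of times displaces the whole remainder of the trajectory. We therefore enclose those times in short intervals on which the \emph{mean} velocity is well inside the velocity set, and replace the trajectory by its chords there. The trajectory is unchanged elsewhere, and a pigeonhole argument finds a threshold for which the chords are cheap. This adapts the truncation method of \cite{AF,FMP} to constraints that move with the state. The local estimates are then assembled by the blow-up method of \cite{FM}.

If extreme velocities are not penalized, the lower bound can fail. In our counterexample, cheap tracks can be followed only by exploiting the variation of $f$ over distances between $\e$ and $1$. The use of sparse structures on infinitely many scales is inspired by \cite{Zil}.

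\subsection{Assumptions and main results}

Put $U^R=\{u\in U:|u|\le R\}$, and let $B_\rho(v)$ be the closed ball of radius $\rho$ about $v$. We only consider $R$ for which $U^R\neq\emptyset$.

\begin{assumption}\label{a1}
There is a jointly measurable, measure preserving and ergodic action $(\varphi_\zeta)_{\zeta\in\R^{1+d}}$ on $\Omega$. The field $L$ is measurable in $\omega$, and $L(z,\zeta+\zeta',u,\omega)=L(z,\zeta,u,\varphi_{\zeta'}\omega)$.
\end{assumption}

\begin{assumption}\label{a2}
For each $R$, when $u$ is restricted to $U^R$, the functions $f$ and $L$ are bounded and uniformly continuous in $(z,\zeta,u)$, uniformly in $\omega$, and $f$ is uniformly Lipschitz in $x$. The function $\psi$ is bounded and uniformly continuous.
\end{assumption}

\begin{assumption}\label{a3}
The function $L_*(u)=\inf_{z,\zeta,\omega}L(z,\zeta,u,\omega)$ satisfies
\[
\frac{L_*(u)}{1+\sup_z|f(z,u)|}\to\infty\qquad\text{as }|u|\to\infty,\ u\in U .
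\]
\end{assumption}

Assumption \ref{a3} is void if $U$ is compact. The assumptions make $L$ bounded below, and after adding a constant \emph{we suppose that $L\ge1$}. Define
\[
F^R(z)=\co f(z,U^R),\qquad \D^R_\rho=\{(z,v):B_\rho(v)\subset F^R(z)\},\qquad \D=\bigcup_{R,\rho>0}\D^R_\rho .
\]
For fixed $z$, the set of $v$ with $(z,v)\in\D^R_\rho$ is compact and convex. A Lipschitz path $\gamma$ is called \emph{inner} if there are $R,\rho>0$ such that $(\hat\gamma(s),\dot\gamma(s))\in\D^R_\rho$ for a.e.\ $s$. To an effective Lagrangian $\bar L$ on $\D$ we associate
\begin{equation}\label{Vbar}
\bar V(t,x)=\inf\Big\{\int_t^T\bar L(\hat\gamma,\dot\gamma)\,ds+\psi(\gamma(T)):\ \gamma\text{ inner},\ \gamma(t)=x\Big\},\qquad \bar V(T,\cdot)=\psi .
\end{equation}

The main theorem needs any one of the following conditions.

\begin{itemize}
\item[(A)] \emph{Open velocity sets.} For every $R$ there are $R'\ge R$ and $\rho>0$ such that
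\begin{equation}\label{open}
B_\rho(f(z,u))\subset F^{R'}(z)\qquad\text{for all }z\in Q,\ u\in U^R .
\end{equation}
Moreover, for some constant $C_0$,
\begin{equation}\label{compar}
L(z,\zeta,u,\omega)\le C_0L_*(u),\qquad |f(t,x,u)-f(t,x',u)|\le C_0L_*(u)|x-x'| .
\end{equation}

\item[(B)] \emph{Controllable dynamics in a static environment.} The environment is static, $f$ does not depend on $t$, and $B_\kappa(0)\subset F^M(z)$ for some $\kappa,M>0$ and all $z$. Moreover, for some modulus of continuity $m$,
\begin{equation}\label{tmod}
L(t',x,\zeta,u,\omega)\le\big(1+m(|t-t'|)\big)L(t,x,\zeta,u,\omega).
\end{equation}

\item[(C)] \emph{A fixed compact velocity set.} The set $U$ is compact, $f$ depends only on $u$, and $F=\co f(U)$ has nonempty interior.
\end{itemize}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} and one of {\rm(A)}, {\rm(B)}, {\rm(C)} hold. Then there is a deterministic function $\bar L\colon\D\to[1,\infty)$, upper semicontinuous, convex in $v$ and independent of $\psi$, such that almost surely $V_\e\to\bar V$ locally uniformly on $Q$.
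\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 1.1]{VB}. The hypotheses there imply our Assumptions \ref{a1}--\ref{a3} and (B). Their local invertibility condition makes the trajectory of every control inner, and their convexity condition makes every inner path the trajectory of a control. Hence \eqref{Vbar} is the value function for the original dynamics with Lagrangian $\bar L(t,x,f(x,u))$.

Case (B) does without Assumption 9 of \cite{VB}, the second half of Assumption 7, and Lipschitz continuity in $u$. Of Assumptions 6 and 8 it retains only the ball $B_\kappa(0)$. At the level of \eqref{HJ} this case overlaps with the coercive theory. The main new case is (A), which needs neither controllability nor a static environment. For example, it covers $U=\R^d$ and
\[
f=b(t,x)+\sigma(t,x)\frac{u}{\sqrt{1+|u|^2}},\qquad L=a(z,\zeta,\omega)\,\phi(u),
\]
where $b,\sigma,\sigma^{-1}$ are bounded and Lipschitz, $a\ge1$ is bounded, stationary and uniformly continuous, and $\phi\ge1$ is continuous and tends to infinity. The drift $b$ may be arbitrarily large. The function $\phi$ need not be convex and may grow arbitrarily slowly or quickly.
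\end{remark}

Next we impose a hard bound on the control. Let $V^R_\e$ be the value function with $U$ replaced by $U^R$.

\begin{theorem}\label{generic}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $\mathcal I$ be an open interval such that, for every pair $R<R'$ in $\mathcal I$, \eqref{open} holds with some $\rho>0$. Then for each $R\in\mathcal I$ there is a deterministic effective Lagrangian for the control set $U^R$, whose value function $\bar V^R$ has the following properties.
\begin{enumerate}
\item[\rm(i)] For each $z\in Q$ and all but countably many $R\in\mathcal I$, $V^R_\e(z)\to\bar V^R(z)$ almost surely.
\item[\rm(ii)] For all but countably many $R\in\mathcal I$, almost surely $V^R_\e\to\bar V^R$ a.e.\ in $Q$.
\end{enumerate}
\end{theorem}

This applies to $f=b(t,x)+\sigma(t,x)u$ with $U,b,\sigma$ as above. We do not claim locally uniform convergence in Theorem \ref{generic}. The exceptional values of $R$ cannot be excluded, by the first part of the next result.

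\begin{theorem}\label{counter}
Let $T=1$. There are a stationary ergodic, uniformly Lipschitz field $a\colon\R^2\times\Omega\to[0,1]$ and deterministic sequences $\e_n,\e_n'\to0$ for which {\rm(i)} and {\rm(ii)} hold with $\psi=0$.
\begin{enumerate}
\item[\rm(i)] Let $d=2$, $U=B_1(0)\subset\R^2$ and $f=(u_1+\frac12\sin x_2,\,u_2)$, with cost rate $a(t/\e,x_1/\e)$. Almost surely, for all $(t,x)\in Q$,
\[
\limsup_{n\to\infty} V_{\e_n}(t,x)\le2|x_2|,\qquad \liminf_{n\to\infty} V_{\e'_n}(t,x)\ge\tfrac25(1-t).
\]
\item[\rm(ii)] Let $d=3$, $U=B_1(0)\times[1,2]$ and $f=u_3\,(u_1+\frac12\sin x_2,\,u_2,\,1)$, with the static cost rate $a(x_3/\e,x_1/\e)$. The same conclusion holds with $\frac15$ in place of $\frac25$.
\item[\rm(iii)] For $d=1$, $U=\R$ and $f=u$, there are $\psi$ and a static periodic $L$ satisfying Assumptions \ref{a1}--\ref{a3} such that $V_\e(0,1,\omega)$ converges for no $\omega$.
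\end{enumerate}
\end{theorem}

Example (i) satisfies all of (A) except \eqref{open}, all of (B) except that the environment moves, and all of (C) except that $f$ depends on $x$. Its equation is
\[
-\partial_tV_\e+|D_xV_\e|-\tfrac12\sin x_2\;\partial_{x_1}V_\e=a(t/\e,x_1/\e).
\]
The Hamiltonian is convex and coercive, and by case (C) the problem homogenizes whenever $\sin x_2$ is replaced by a constant. Example (ii) shows that controllability cannot be deleted from (B), even when the velocity sets are convex bodies. Example (iii) shows that $L\le C_0L_*$ cannot be deleted from (A), nor \eqref{tmod} from (B).

\section{Proof of the main results}

We usually omit $\omega$ from the notation.

\subsection{Approximation scheme}

Let $L^*(R)$ be the supremum of $L$ over $u\in U^R$ and all other variables, and let $m_R$ be a common modulus of continuity for $f$ and $L$ there. The function $L_*$ is continuous and has compact sublevel sets. We fix a minimizer $u_0$ of $L_*$. By Assumption \ref{a3}, for each $\eta>0$,
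\begin{equation}\label{super}
1+|f(z,u)|\le\eta L_*(u)\qquad\text{for all $z$ and all $u$ outside a compact subset of }U .
\end{equation}
Hence the trajectories with running cost at most $W$ have uniformly integrable velocities. In particular they share a modulus of continuity, independent of $\e$ and $\omega$. Comparison with the constant control $u_0$ shows that controls with $J_\e\le V_\e+1$ have uniformly bounded running costs.

For a probability measure $\mu$ on $U$, we write $f(z,\mu)$, $L(z,\zeta,\mu)$ and $L_*(\mu)$ for the integrals with respect to $\mu$. Let $\PP(U^R)$ be the set of probability measures on $U^R$. Then $F^R(z)=f(z,\PP(U^R))$. Define
\[
\Lambda^R(z,\zeta,v)=\min\{L(z,\zeta,\mu):\ \mu\in\PP(U^R),\ f(z,\mu)=v\},
\]
with value $+\infty$ if $v\notin F^R(z)$. This function is lower semicontinuous, is nonincreasing in $R$, and takes values in $[1,L^*(R)]$ on $F^R(z)$. For a Lipschitz path on $[t,T]$, put
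\[
\A^R_\e(\gamma)=\int_t^T\Lambda^R(\hat\gamma,\hat\gamma/\e,\dot\gamma)\,ds+\psi(\gamma(T)).
\]

We use two classical facts \cite{War}. By Filippov's selection lemma, a path with $\A^R_\e(\gamma)<\infty$ is the trajectory of a relaxed control, that is, a measurable map $s\mapsto\mu_s\in\PP(U^R)$, whose cost is $\A^R_\e(\gamma)$. Also, ordinary $U^R$-valued controls are weakly dense among relaxed ones, and for fixed $\e$ and $\omega$ the trajectory and the cost depend continuously on the relaxed control. Therefore
\begin{equation}\label{relax}
V^R_\e(t,x)=\inf_{\gamma(t)=x}\A^R_\e(\gamma),\qquad V_\e=\inf_RV^R_\e .
\end{equation}

We now introduce a countable family of frozen problems. A \emph{window} is a pair $w=(R,K)$, where $R$ is an integer and $K\subset\R^d$ is a convex polytope with rational vertices and nonempty interior. It is \emph{available} on the set
\[
O_w=\{z\in Q:K\subset\inte F^R(z)\}.
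\]
In case (C) of Theorem \ref{main}, and only there, we use instead the single window $w=(R,F)$, where $U^R=U$, and we set $O_w=Q$.

Let $z\in O_w$, and let $a,b\in\R^{1+d}$ be such that $b-a$ belongs to the cone $\mathcal C_K=\{h(1,v):h\ge0,\ v\in K\}$. Denote their time components by $a_0,b_0$. The frozen cost is
\[
c^\e_w(z;a,b)=\inf\Big\{\int_{a_0}^{b_0}\Lambda^R(z,\hat\gamma/\e,\dot\gamma)\,ds:\ \hat\gamma(a_0)=a,\ \hat\gamma(b_0)=b,\ \dot\gamma\in K\text{ a.e.}\Big\}.
\]
It is measurable in $\omega$. Indeed, it is the infimum of a continuous functional over a separable set of relaxed controls, and this set does not depend on $\omega$.

\subsection{Technical lemmas}

The next two lemmas remove velocities near the boundary of the velocity set. They are deterministic, and they are proved in Section \ref{tech}.

\begin{lemma}\label{trunc}
Assume {\rm(A)}. Given $W\ge1$ and $\eta>0$, there are $R,\rho,r>0$ such that the following holds for all $z_0\in Q$, $\e$ and $\omega$. Let $\gamma$ be the trajectory of a control on an interval $I$, with running cost $\mathcal J\le W|I|$ and with $|\hat\gamma-z_0|\le r$ on $I$. Then there is a Lipschitz path $\beta$ on $I$, with the same endpoints as $\gamma$, such that
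\[
(z_0,\dot\beta)\in\D^R_\rho\ \text{ a.e.},\qquad\int_I\Lambda^R(z_0,\hat\beta/\e,\dot\beta)\,ds\le\mathcal J+\eta|I| .
\]
\end{lemma}

\begin{lemma}\label{slow}
Assume {\rm(B)}. Given $W,\eta>0$, there are $R,\rho>0$ such that the following holds for all $z\in Q$, $\e$ and $\omega$. For each control $u$ with running cost at most $W$, there is a Lipschitz path $\beta$ starting from $z$ such that
\[
(\hat\beta,\dot\beta)\in\D^R_\rho\ \text{ a.e.},\qquad\A^R_\e(\beta)\le J_\e(z,u)+\eta .
\]
\end{lemma}

\subsection{Continuity of the frozen problems}

The results from here up to and including Lemma \ref{upper} use only Assumptions \ref{a1}--\ref{a3}, with either convention for the windows.

\begin{lemma}\label{cont}
If $(z,v)\in\D^R_{2\rho}$ and $m_R(|z-z'|)\le\rho$, then $(z',v)\in\D^R_\rho$ and
\[
|\Lambda^R(z',\zeta,v)-\Lambda^R(z,\zeta,v)|\le\big(1+L^*(R)/\rho\big)\,m_R(|z-z'|).
\]
\end{lemma}

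\begin{proof}
Put $\theta=m_R(|z-z'|)$, which we may take positive. The support functions of $F^R(z)$ and $F^R(z')$ differ by at most $\theta$ on the unit sphere. This gives the first assertion.

Let $\mu$ attain $\Lambda^R(z,\zeta,v)$ and put $e=v-f(z',\mu)$, so that $|e|\le\theta$. Choose $\nu\in\PP(U^R)$ with $f(z',\nu)=v+\rho e/\theta$. The measure $\mu'=(\rho\mu+\theta\nu)/(\rho+\theta)$ satisfies $f(z',\mu')=v$ and
\[
L(z',\zeta,\mu')\le L(z,\zeta,\mu)+\theta+\theta L^*(R)/\rho .
\]
This used only $(z',v)\in\D^R_\rho$, so we may exchange $z$ and $z'$.
\end{proof}

It follows that $\D$ and the sets $O_w$ are relatively open. Moreover, for $w=(R,K)$ and $z_0\in O_w$,
\begin{equation}\label{wcont}
\lim_{z\to z_0}\ \sup_{\zeta,\ \omega,\ v\in K}|\Lambda^R(z,\zeta,v)-\Lambda^R(z_0,\zeta,v)|=0 .
\end{equation}
For the window of case (C), the supremum is at most $m_R(|z-z_0|)$ directly from the definition of $\Lambda^R$.

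\subsection{The subadditive limit and the effective Lagrangian}

We need two ergodic theorems. Kingman's theorem \cite{Kre} states that if $X_{j,k}\ge0$ are integrable, $X_{j,l}\le X_{j,k}+X_{k,l}$, and $X_{j+1,k+1}=X_{j,k}\circ\tau$ for a measure preserving map $\tau$, then $X_{0,n}/n$ converges almost surely to a $\tau$-invariant limit. The multiparameter ergodic theorem \cite[Chapter 7]{JKO} states that for each event $E$, almost surely, for every ball $B\subset\R^{1+d}$,
\begin{equation}\label{wiener}
|\{a\in B:\varphi_{a/\e}\omega\in E\}|\to P(E)|B|\qquad\text{as }\e\to0 .
\end{equation}
The way they are combined below is standard; compare \cite{Sch,JST1,RAS}. Comparisons inside the cone $\mathcal C_K$ take the place of an equicontinuity estimate.

\begin{prop}\label{shape}
For each window $w=(R,K)$ there is a deterministic continuous function $\ell_w\colon O_w\times\inte K\to[1,L^*(R)]$, convex in $v$, with the following property. On a single event $\Omega_0$ of probability one, for all $w$ and all $z\in O_w$,
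\[
c^\e_w(z;a_\e,b_\e)\to h\,\ell_w(z,v)
\]
whenever $\e\to0$, $a_\e\to a$ and $b_\e\to a+h(1,v)$, with $h>0$ and $v\in\inte K$.
\end{prop}

\begin{proof}
Fix $w$ and $z$, and write $c^\e(a,b)=c^\e_w(z;a,b)=\e\,c^1(a/\e,b/\e)$. Write $a\prec b$ if $b-a\in\mathcal C_K$. The function $c^\e$ is subadditive, and a straight segment gives $c^\e(a,b)\le L^*(R)(b_0-a_0)$. Thus
\begin{equation}\label{cone}
c^\e(a,b)\le c^\e(a',b')+L^*(R)\big(|a-a'|+|b-b'|\big)\qquad\text{if }a\prec a'\prec b'\prec b .
\end{equation}

\noindent\textbf{Step 1}: Let $\xi\in\inte\mathcal C_K$. By Kingman's theorem, $c^1(0,n\xi)/n$ converges almost surely to a $\varphi_\xi$-invariant limit $X$. By \eqref{cone}, the convergence also holds for real $n$.

Given $\zeta\in\R^{1+d}$, choose an integer $k$ with $k\xi\pm\zeta\in\mathcal C_K$. Then \eqref{cone} gives
\[
c^1(0,(n+2k)\xi)\le c^1(\zeta+k\xi,\ \zeta+(n+k)\xi)+C,
\]
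with $C$ independent of $n$. Hence $X\le X\circ\varphi_\zeta$ almost surely. The two sides have the same law, so they are equal almost surely. By ergodicity, $X$ is a constant $\bar c(\xi)$.

The function $\bar c$ is positively homogeneous, and taking expectations shows that it is subadditive. It is therefore convex and continuous on $\inte\mathcal C_K$. Put $\ell_w(z,v)=\bar c(1,v)$.

\medskip\noindent\textbf{Step 2}: For rational $\xi\in\inte\mathcal C_K$ and rational $\eta>0$, choose $\e_0$ so that the event
\[
E=\{|c^\e(0,\xi)-\bar c(\xi)|\le\eta\text{ for all }\e\le\e_0\}
\]
has positive probability. (By \eqref{cone} it contains a measurable event of positive probability defined through integer values of $1/\e$, which suffices.) By \eqref{wiener}, the following holds almost surely for all such $\xi$ and $\eta$. Every ball contains, for all small $\e$, a point $a'_\e$ with
\[
|c^\e(a'_\e,a'_\e+\xi)-\bar c(\xi)|\le\eta .
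\]

Let $a_\e,b_\e$ be as in the statement, let $\xi_*=h(1,v)$, and let $0<\theta<1/2$. Take a sufficiently small ball about $a+\theta\xi_*$, and take $\xi$ sufficiently close to $(1-2\theta)\xi_*$. Then $a_\e\prec a'_\e\prec a'_\e+\xi\prec b_\e$ for small $\e$. By \eqref{cone},
\[
\limsup_{\e\to0} c^\e(a_\e,b_\e)\le\bar c(\xi)+\eta+C\theta .
\]
With $-\theta$ in place of $\theta$ we obtain $a'_\e\prec a_\e\prec b_\e\prec a'_\e+\xi$, and then $\liminf c^\e(a_\e,b_\e)\ge\bar c(\xi)-\eta-C\theta$. Letting $\eta,\theta\to0$ proves the convergence for this $w$ and $z$.

\medskip\noindent\textbf{Step 3}: Intersect the resulting events over all windows $w$ and a countable dense subset of each $O_w$. By \eqref{wcont}, $c^\e_w(z;a,b)/(b_0-a_0)$ is continuous in $z\in O_w$, uniformly in $\e,a,b,\omega$. This extends the convergence to all $z\in O_w$ and shows that $\ell_w$ is jointly continuous.
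\end{proof}

For $(z,v)\in\D$ we define the effective Lagrangian by
\begin{equation}\label{Lbar}
\bar L(z,v)=\inf\{\ell_w(z,v):\ w=(R,K),\ z\in O_w,\ v\in\inte K\}.
\end{equation}
It is upper semicontinuous, as an infimum of continuous functions defined on open sets. If $(R,K)$ and $(R',K')$ are available at $z$, then so is $(\max(R,R'),\co(K\cup K'))$, and its frozen cost is no larger than either of theirs. Hence $\bar L$ is convex in $v$. Testing with straight segments gives
\begin{equation}\label{Lbound}
1\le\bar L(z,v)\le\sup_{\zeta,\omega}\Lambda^R(z,\zeta,v)\le L^*(R)\qquad\text{for }v\in\inte F^R(z).
\end{equation}

\subsection{Convergence of the value functions}

Fix $\omega\in\Omega_0$, a sequence $\e\to0$, and points $z_\e=(t_\e,x_\e)\to z=(t,x)$ in $Q$.

\begin{lemma}\label{upper}
We have $\limsup V_\e(z_\e)\le\bar V(z)$. Moreover, $\bar V$ is upper semicontinuous on $\{t<T\}$.
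\end{lemma}

\begin{proof}
If $t=T$, use a constant control. Let $t<T$, and let $\gamma$ be an inner path from $z$, say with $(\hat\gamma,\dot\gamma)\in\D^R_{2\rho}$ a.e. Put $g=\bar L(\hat\gamma,\dot\gamma)$ and fix $\eta>0$.

Choose $t'\in(t,T)$ with $t'<t+\eta$, and join $z_\e$ to $\hat\gamma(t')$ by a segment. Its slope converges to the mean of $\dot\gamma$ over $[t,t']$. If $t'$ is close enough to $t$, Lemma \ref{cont} and convexity show that for small $\e$ each point of the segment, paired with the slope, lies in $\D^R_{\rho/2}$. Both the $\Lambda^R$-cost and the $\bar L$-cost of the segment are then at most $\eta L^*(R)$. This already proves the upper semicontinuity of $\bar V$.

Let $s\in(t',T)$ be a Lebesgue point of $g$ at which $\gamma$ is differentiable and $(\hat\gamma(s),\dot\gamma(s))\in\D$. Choose a window $w=(R_s,K)$, available at $\hat\gamma(s)$, with $\dot\gamma(s)\in\inte K$ and $\ell_w(\hat\gamma(s),\dot\gamma(s))<g(s)+\eta$. For all small $h>0$, the quotient $v_h=(\gamma(s+h)-\gamma(s))/h$ lies in $\inte K$, and
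\[
h\,\ell_w(\hat\gamma(s),v_h)\le\int_s^{s+h}g+2\eta h .
\]
A path that starts from $\hat\gamma(s)$ with velocities in $K$ moves a distance $O(h)$ in time $h$. By \eqref{wcont}, for small $h$ its true cost differs from its frozen cost by at most $\eta h$. Proposition \ref{shape} therefore provides paths from $\hat\gamma(s)$ to $\hat\gamma(s+h)$ whose $\Lambda^{R_s}$-cost is at most $\int_s^{s+h}g+3\eta h+o(1)$ as $\e\to0$.

By Vitali's covering theorem, finitely many disjoint intervals $[s,s+h]$ of this kind cover $(t',T)$ up to a set of measure less than $\eta$. Use the paths just found on these intervals, and follow $\gamma$ on the rest of $[t',T]$. By \eqref{relax},
\[
\limsup V_\e(z_\e)\le\int_t^Tg+\psi(\gamma(T))+\eta\big(3T+2L^*(R)\big).
\]
Let $\eta\to0$ and take the infimum over $\gamma$.
\end{proof}

From now on, a path starting from $z_\e$ is extended to $[0,T]$ by the constant $x_\e$, with zero cost before time $t_\e$. In the next lemma the windows are the polytopal ones.

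\begin{lemma}\label{lower}
Let $\gamma_\e$ start from $z_\e$ and converge uniformly to an absolutely continuous path $\gamma$. Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(i)] For some fixed $R,\rho$, we have $(\hat\gamma_\e,\dot\gamma_\e)\in\D^R_{2\rho}$ a.e.\ on $[t_\e,T]$. In this case put $g_\e=\Lambda^R(\hat\gamma_\e,\hat\gamma_\e/\e,\dot\gamma_\e)$.
\item[\rm(ii)] Condition {\rm(A)} holds, and the $\gamma_\e$ are trajectories of controls $u_\e$ with bounded running costs. In this case put $g_\e=L(\hat\gamma_\e,\hat\gamma_\e/\e,u_\e)$.
\end{enumerate}
Then $(\hat\gamma,\dot\gamma)\in\D$ a.e.\ on $[t,T]$, and
\[
\int_t^T\bar L(\hat\gamma,\dot\gamma)\,ds\le\liminf\int_{t_\e}^Tg_\e\,ds .
\]
In case {\rm(i)} the path $\gamma$ is inner.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit. By Helly's theorem we may assume that $G_\e(s)=\int_0^sg_\e$ converges pointwise to a nondecreasing function $G$. Fix $s\in(t,T)$ at which $\gamma$ and $G$ are differentiable, put $z_0=\hat\gamma(s)$, and let $\eta>0$.

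There are $R,\rho$ with the following property. For all small $h>0$, and then all small $\e$, the points $\hat\gamma_\e(s)$ and $\hat\gamma_\e(s+h)$ are joined by a path $\beta$ with velocities in $K_0=\{v:(z_0,v)\in\D^R_\rho\}$ such that
\[
\int_s^{s+h}\Lambda^R(z_0,\hat\beta/\e,\dot\beta)\le G_\e(s+h)-G_\e(s)+\eta h .
\]
In case (i), take the given $R,\rho$ and $\beta=\gamma_\e$, and use Lemma \ref{cont}. In case (ii), apply Lemma \ref{trunc} with $W=G'(s)+1$.

Since $K_0$ is compact and convex, it contains $v_h=(\gamma(s+h)-\gamma(s))/h$ and also $\dot\gamma(s)$. Since $K_0+B_\rho(0)\subset F^R(z_0)$, there is a window $w=(\lceil R\rceil,K)$, available at $z_0$, with $K_0\subset\inte K$. Letting $\e\to0$ and using Proposition \ref{shape}, we get
\[
h\,\ell_w(z_0,v_h)\le G(s+h)-G(s)+\eta h .
\]
Let $h\to0$ and then $\eta\to0$. This gives $\bar L(z_0,\dot\gamma(s))\le G'(s)$. Finally, $\int_t^TG'\le G(T)$.
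\end{proof}

Case (i) and the Arzel\`a--Ascoli theorem show that, for paths starting from $z_\e$,
\begin{equation}\label{innerlow}
\liminf\A^R_\e(\gamma_\e)\ge\bar V(z)\qquad\text{if }(\hat\gamma_\e,\dot\gamma_\e)\in\D^R_\rho\text{ a.e., with $R,\rho$ fixed.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to show that $V_\e(z_\e)\to\bar V(z)$ for all sequences as above, since this implies that $\bar V$ is continuous and that the convergence is locally uniform. By Lemma \ref{upper}, only the lower bound remains.

Pass to a subsequence that realizes $\liminf V_\e(z_\e)$. Take controls $u_\e$ with $J_\e(z_\e,u_\e)\le V_\e(z_\e)+\e$. Their running costs are bounded. By \eqref{super} we may assume that their trajectories $\gamma_\e$ converge uniformly to an absolutely continuous path $\gamma$ with $\gamma(t)=x$. This settles the case $t=T$, so let $t<T$.

\medskip\noindent\textbf{Case (A)}: By Lemma \ref{lower}(ii),
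\begin{equation}\label{lowA}
\int_t^T\bar L(\hat\gamma,\dot\gamma)\,ds+\psi(\gamma(T))\le\liminf V_\e(z_\e).
\end{equation}
The path $\gamma$ need not be inner, so we approximate it.

The integrals $\int L_*(u_\e)$ are bounded and $L_*$ has compact sublevel sets. By the fundamental theorem on Young measures \cite{Ball}, a subsequence of $u_\e$ generates probability measures $\mu_s$ on $U$ such that $k(s)=L_*(\mu_s)$ is integrable. The same theorem shows that the uniformly integrable sequence $f(\hat\gamma,u_\e)$ converges weakly to $f(\hat\gamma(s),\mu_s)$. By \eqref{compar}, $f(\hat\gamma_\e,u_\e)-f(\hat\gamma,u_\e)\to0$ in $L^1$. Thus $\dot\gamma=f(\hat\gamma,\mu_s)$ a.e.\ on $[t,T]$.

For $R\ge|u_0|$, obtain $\mu^R_s$ from $\mu_s$ by moving the mass outside $U^R$ to $u_0$. Then $L_*(\mu^R_s)\le k(s)$. Let $\gamma^R$ solve $\dot\gamma^R=f(\hat\gamma^R,\mu^R_s)$ with $\gamma^R(t)=x$. This path is inner, by \eqref{open} and convexity. By \eqref{compar} and \eqref{super},
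\[
|\dot\gamma^R-\dot\gamma|\le C_0\,k\,|\gamma^R-\gamma|+\eta_R\,k,\qquad\text{where }\eta_R\to0\text{ as }R\to\infty .
\]
Gronwall's inequality gives $\gamma^R\to\gamma$ uniformly, and then $\dot\gamma^R\to\dot\gamma$ a.e. By \eqref{Lbound} and \eqref{compar}, $\bar L(\hat\gamma^R,\dot\gamma^R)\le C_0k$. Since $(\hat\gamma,\dot\gamma)\in\D$ a.e.\ and $\bar L$ is upper semicontinuous on $\D$, Fatou's lemma yields
\[
\limsup_{R\to\infty}\int_t^T\bar L(\hat\gamma^R,\dot\gamma^R)\,ds\le\int_t^T\bar L(\hat\gamma,\dot\gamma)\,ds .
\]
Hence the left side of \eqref{lowA} is at least $\bar V(z)$.

\medskip\noindent\textbf{Case (B)}: Apply Lemma \ref{slow} to each $u_\e$, and then \eqref{innerlow}. This gives $\bar V(z)\le\liminf V_\e(z_\e)+\eta$ for every $\eta>0$.

\medskip\noindent\textbf{Case (C)}: Here $\bar L=\ell_w$ for the single window $w=(R,F)$, and $\bar L$ has modulus $m_R$ in $z$. Let $G$ be a pointwise limit of the accumulated running costs of $u_\e$, as in the proof of Lemma \ref{lower}. Fix $v_0\in\inte F$ and $\theta>0$, and let $s\in(t,T)$ be a point where $\gamma$ and $G$ are differentiable.

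Prolong $\gamma_\e|_{[s,s+h]}$ by a segment of slope $v_0$ and duration $\theta h$. The mean velocity of the prolonged path tends to $(v_h+\theta v_0)/(1+\theta)$, which lies in $\inte F$. By Proposition \ref{shape},
\[
(1+\theta)h\,\bar L\Big(\hat\gamma(s),\frac{v_h+\theta v_0}{1+\theta}\Big)\le G(s+h)-G(s)+h\,m_R(Ch)+\theta hL^*(R).
\]
Let $\gamma^\theta$ be the path from $z$ with velocity $(\dot\gamma+\theta v_0)/(1+\theta)$. It is inner. Letting $h\to0$ gives $\bar L(\hat\gamma,\dot\gamma^\theta)\le G'+\theta L^*(R)$ a.e. Since $|\gamma^\theta-\gamma|\le C\theta$, we get
\[
\bar V(z)\le G(T)+T\big(\theta L^*(R)+m_R(C\theta)\big)+\psi(\gamma^\theta(T)).
\]
As $\theta\to0$, the right side tends to $G(T)+\psi(\gamma(T))=\liminf V_\e(z_\e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Define $\bar V^R$ by \eqref{Lbar} and \eqref{Vbar}, with $U^R$ as the control set and with polytopal windows. Assumption \ref{a3} is void for this set. Adding a constant to $L$ shifts all value functions by the same amount, so the normalization $L\ge1$ plays no role.

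Let $R<R'$ belong to $\mathcal I$. By \eqref{open}, every path with $\A^R_\e(\gamma)<\infty$ satisfies $(\hat\gamma,\dot\gamma)\in\D^{R'}_\rho$ a.e. Also $\A^{R'}_\e\le\A^R_\e$. Apply \eqref{innerlow} with the control set $U^{R'}$, and Lemma \ref{upper} with $U^R$. Almost surely, everywhere on $Q$,
\[
\bar V^{R'}\le\liminf_{\e\to0}V^R_\e\le\limsup_{\e\to0}V^R_\e\le\bar V^R .
\]
In particular each $\bar V^R$ is bounded, and $R\mapsto\bar V^R$ is nonincreasing. Let $R'$ decrease to $R$ along a sequence. Almost surely, $V^R_\e\to\bar V^R$ at every point where $\bar V^R$ equals its right limit $\bar V^{R+}$.

A monotone function has at most countably many jumps, which proves (i). For (ii), note that $\bar V^R$ is measurable by Lemma \ref{upper}. At each continuity point of the monotone function $R\mapsto\int_Q\bar V^Re^{-|x|}\,dt\,dx$, we have $\bar V^{R+}=\bar V^R$ a.e.
\end{proof}

\section{Proof of the technical lemmas}\label{tech}

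\subsection{Approximation by chords}

\begin{proof}[Proof of Lemma \ref{trunc}]
\textbf{Step 1}: We first show that a small error in a mean velocity can be corrected cheaply. For each $\lambda\ge1$ there are $\theta(\lambda),S(\lambda)>0$ with the following property. If $\mu$ is a compactly supported probability measure on $U$ with
\[
L_*(\mu)\le4\lambda,\qquad|v-f(z,\mu)|\le\theta(\lambda),
\]
then $v=f(z,\mu')$ for a probability measure $\mu'$ on $\operatorname{supp}\mu\cup U^{S(\lambda)}$ with $L_*(\mu')\le5\lambda$.

Indeed, the compact set $E=\{L_*\le8\lambda\}$ has $\mu(E)\ge1/2$. Let $\mu_E$ be $\mu$ conditioned on $E$. By \eqref{open} and convexity, there are $S=S(\lambda)$ and $\rho_1>0$, depending only on $\lambda$, such that $B_{\rho_1}(f(z,\mu_E))\subset F^S(z)$. Put $\alpha=1/(2L^*(S))\le1/2$ and $\theta(\lambda)=\alpha\rho_1$. Choose $\nu\in\PP(U^S)$ with
\[
f(z,\nu)=f(z,\mu_E)+\big(v-f(z,\mu)\big)/\alpha .
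\]
Then $\mu'=\mu-\alpha\mu_E+\alpha\nu$ is a probability measure with the required properties.

\medskip\noindent\textbf{Step 2}: We choose the constants. Fix an integer $N\ge20C_0W/\eta$, and put $C_1=1+\sup_z|f(z,u_0)|$ and $\lambda_0=W$. Given $\lambda_j$, let
\[
A_j=\max\{3\lambda_j,\ 8C_1\lambda_j/\theta(\lambda_j)\},
\]
and use \eqref{super} to choose $\lambda_{j+1}>\lambda_j$ such that
\begin{equation}\label{levels}
A_j\big(1+|f(z,u)|\big)\le L_*(u)/N\qquad\text{whenever }L_*(u)>\lambda_{j+1}.
\end{equation}
Take $S\ge\max_{j<N}S(\lambda_j)$ with $\{L_*\le\lambda_N\}\subset U^S$. By \eqref{open}, there are $R\ge S$ and $\rho>0$ such that
\begin{equation}\label{depth}
(z,f(z,\mu))\in\D^R_{2\rho}\qquad\text{for all }z\in Q,\ \mu\in\PP(U^S).
\end{equation}
Finally, choose $r$ so small that
\begin{equation}\label{rchoice}
m_R(r)\le\rho,\qquad m_R(r)\le\tfrac12\min_{j<N}\theta(\lambda_j),\qquad\big(1+L^*(R)/\rho\big)m_R(r)\le\eta/2 .
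\end{equation}

\medskip\noindent\textbf{Step 3}: We select the intervals to be modified. Let $u$ be the control that generates $\gamma$. Since $\int_IL_*(u)\le W|I|$, there is $j<N$ with
\begin{equation}\label{pigeon}
\int_IL_*(u)\,1_{\{\lambda_j<L_*(u)\le\lambda_{j+1}\}}\,ds\le W|I|/N .
\end{equation}
Write $\lambda=\lambda_j$ and $A=A_j$, and let $Z=\{s\in I:L_*(u(s))>\lambda_{j+1}\}$. Let $\bar u$ equal $u_0$ on $Z$ and $u$ elsewhere, and put
\[
k=L_*(\bar u)+A(1+|\dot\gamma|)\,1_Z .
\]
Note that $L_*(u_0)\le W\le\lambda$, so $\bar u$ takes values in $U^S$. By \eqref{levels} and \eqref{pigeon},
\[
\int_Ik\le2W|I|\le2\lambda|I|,\qquad\int_I(k-\lambda)_+\le2W|I|/N .
\]

Consider the maximal dyadic subintervals $J$ of $I$ on which the mean of $k$ exceeds $2\lambda$. They are proper subintervals of $I$ with disjoint interiors. By maximality, the mean of $k$ on each $J$ is at most $4\lambda$. By Lebesgue's differentiation theorem, $k\le2\lambda$ a.e.\ outside their union. Moreover $\lambda|J|\le\int_J(k-\lambda)_+$, so
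\begin{equation}\label{small}
\lambda\sum_J|J|\le2W|I|/N .
\end{equation}

\medskip\noindent\textbf{Step 4}: Let $v_J$ be the mean of $\dot\gamma$ on $J$. Let $\beta$ start where $\gamma$ does, with velocity $v_J$ on each $J$ and $\dot\gamma$ elsewhere. Then $\beta=\gamma$ outside the interiors of the intervals $J$. In particular the endpoints agree.

Let $\mu_J$ be the distribution of $\bar u$ under normalized Lebesgue measure on $J$. Then $L_*(\mu_J)\le4\lambda$. Also
\[
|\dot\gamma-f(z_0,\bar u)|\le m_R(r)+C_1(1+|\dot\gamma|)\,1_Z ,
\]
and averaging over $J$ gives
\[
|v_J-f(z_0,\mu_J)|\le m_R(r)+4C_1\lambda/A\le\theta(\lambda).
\]
By Step 1, $v_J=f(z_0,\mu'_J)$ with $\mu'_J\in\PP(U^S)$ and $L_*(\mu'_J)\le5\lambda$. Thus $(z_0,v_J)\in\D^R_{2\rho}$ by \eqref{depth}, and $\Lambda^R(z_0,\zeta,v_J)\le5C_0\lambda$ for every $\zeta$ by \eqref{compar}. By \eqref{small}, the chords together cost at most $10C_0W|I|/N\le\eta|I|/2$.

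For a.e.\ $s$ outside the intervals $J$ we have $k(s)\le2\lambda<A$. Hence $s\notin Z$ and $u(s)\in U^S$. By \eqref{depth}, \eqref{rchoice} and Lemma \ref{cont}, at such $s$ we have $(z_0,\dot\gamma)\in\D^R_\rho$ and
\[
\Lambda^R(z_0,\hat\gamma/\e,\dot\gamma)\le L(\hat\gamma,\hat\gamma/\e,u)+\eta/2 .
\]
Adding the two contributions completes the proof.
\end{proof}

\subsection{Approximation by a change of time}

Reparametrization is a classical way of excluding large velocities; see \cite{ASC} and \cite[Section 3.2]{VB}. We only slow the trajectory down, which is why no inverse of $f$ is needed.

\begin{proof}[Proof of Lemma \ref{slow}]
Let $0<\theta<1$. By \eqref{super}, there is $R\ge M$ such that
\begin{equation}\label{Rchoice}
L^*(M)\big(1+2|f(z,u)|/\kappa\big)\le\theta L_*(u)\qquad\text{for }|u|>R .
\end{equation}
Let $\gamma$ be the trajectory of $u$. Define $\sigma$ by $\sigma(t)=t$ and
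\[
\sigma'=1+\theta\ \text{ where }|u|\le R,\qquad\sigma'=1+2|\dot\gamma|/\kappa\ \text{ where }|u|>R .
\]
Then $0\le\sigma'-1\le\theta L_*(u)$, so $0\le\sigma(s)-s\le\theta W$. Put $\beta=\gamma\circ\sigma^{-1}$ on $[t,T]$. Its velocity at time $\sigma(s)$ is $\dot\gamma(s)/\sigma'(s)$. We estimate its cost per unit of the original time $s$, using that $f$ does not depend on time and that the environment is static.

Where $|u|>R$, the new velocity lies in $B_{\kappa/2}(0)$. By \eqref{Rchoice}, the cost is at most $\sigma'L^*(M)\le L_*(u)$.

Where $|u|\le R$, choose $\nu\in\PP(U^M)$ with $f(\hat\gamma(s),\nu)=0$. The new velocity is produced by the measure $(\delta_u+\theta\nu)/(1+\theta)$. By convexity, the ball of radius $\theta\kappa/2$ about this velocity lies in $F^R(\hat\gamma(s))$. By \eqref{tmod}, the cost is at most
\[
\big(1+m(\theta W)\big)L(\hat\gamma,\hat\gamma/\e,u)+\theta L^*(M).
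\]

Thus $(\hat\beta,\dot\beta)\in\D^R_\rho$ a.e., with $\rho=\theta\kappa/2$, and the running cost increases by at most $m(\theta W)W+\theta TL^*(M)$. Finally, $\beta(T)=\gamma(s_*)$ for some $s_*$ with $0\le T-s_*\le\theta W$. The modulus of continuity of $\gamma$ depends only on $W$, so the change in the terminal cost tends to zero uniformly as $\theta\to0$. It remains to take $\theta$ small.
\end{proof}

\section{Counterexamples}

This section proves Theorem \ref{counter}.

\subsection{The environment}

Choose real numbers $l_n$ and $D_n$ with
\[
l_1\ge10^4,\qquad l_{n+1}\ge l_n^4,\qquad l_n^{5/4}\le D_n\le2l_n^{5/4},
\]
such that each of the sequences $(1/l_n)$ and $(1/D_n)$ is linearly independent over $\mathbb Q$. Put
\[
\delta_n=20/l_n,\qquad g_n(s)=(1+\delta_n)\operatorname{dist}(s,2l_n\Z).
\]
Let $\Omega=\prod_n(\R/2l_n\Z\times\R/D_n\Z)$ with Haar measure, and write $\omega=(s_n,y_n)_{n\ge1}$. The shift by $(s,y)\in\R^2$ subtracts $(s,y)$ from every coordinate. By the linear independence, no nontrivial character of $\Omega$ is invariant. The action is therefore ergodic.

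A \emph{track of rank $n$} is a curve $y=b+g_n(s-s_n)$ with $b\in y_n+D_n\Z$. It consists of ascending and descending legs of duration $l_n$. Its \emph{band} is the interval $[b-2l_n,b+2l_n]$, and its \emph{guard zone} is $[b-8l_n,b+8l_n]$. We retain a track if its band meets the guard zone of no track of higher rank, retained or not. Since $D_n\ge10l_n$, the bands of two distinct retained tracks of ranks $k\le n$ are at distance at least $6l_n$.

Let $a(s,y,\omega)$ be the minimum of $1$ and the vertical distance from $(s,y)$ to the retained tracks. This field is stationary and uniformly Lipschitz. If $a(s,y)<1$, then $(s,y)$ is at vertical distance less than $1$ from exactly one retained track, and $y$ lies in the band of that track.

The probability that a guard zone of rank $k$ meets $[-l_k,l_k]$ is at most $18l_k^{-1/4}$. By the Borel--Cantelli lemma, almost surely for all large $n$,
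\begin{equation}\label{BC}
\text{no guard zone of rank greater than $n$ meets }[-l_n^4,l_n^4].
\end{equation}
Fix such an $\omega$, and put
\[
\e_n=l_n^{-3/2},\qquad\e'_n=l_n^{-3}.
\]

\subsection{Two different limits}

\begin{proof}[Proof of Theorem \ref{counter}(i) and (ii)]
In the planar problem, let $s$ denote microscopic time and put $y(s)=x_1(\e s)/\e$. Then
\[
\dot y=u_1+q,\qquad q(s)=\tfrac12\sin x_2(\e s),\qquad|\dot q|\le\e/2,\qquad|\dot y|\le3/2 ,
\]
and the cost is $\e\int a(s,y(s))\,ds$.

\medskip\noindent\textbf{Step 1}: Let $\e=\e_n$. The controls $u=(-q,u_2)$ with $|u_2|\le1/2$ are admissible, and they move $x_2$ while keeping $y$ fixed. We first use them to bring $x_2$ to $0$, at a cost of at most $2|x_2|$. There is a track of rank $n$ with $|b-x_1/\e_n|\le D_n$. By \eqref{BC}, it is retained when $n$ is large.

Put $h_n=\arcsin(2\delta_n)\le4\delta_n$. With $x_2=\pm h_n$ and $u=(\pm1,0)$ we have $\dot y=\pm(1+\delta_n)$, and these are the slopes of the track. Moving $x_2$ between any two points of $[-h_n,h_n]$ with $y$ fixed takes microscopic time at most
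\[
\tau_n=16\delta_n/\e_n=320\,l_n^{1/2}.
\]
Flatten each corner of the track over the time interval of length $\tau_n$ centred at that corner. The resulting curve can be followed exactly, by switching $x_2$ on the flat pieces. It can be joined in microscopic time $O(D_n)$, by moving to the level of a flat piece and waiting there.

Along this curve, $a=0$ except on the flat pieces. The total cost is therefore at most
\[
2|x_2|+O(\e_nD_n)+O(\tau_n/l_n)=2|x_2|+o(1).
\]

\medskip\noindent\textbf{Step 2}: Let $\e=\e'_n$, and consider any trajectory from $(t,x)$. For large $n$ we have $|y|\le l_n^4$ throughout. By \eqref{BC}, only tracks of rank $k\le n$ are met.

Cut microscopic time into blocks of length $l_n^2$. On a block, $q$ oscillates by at most $1/(2l_n)\le\delta_n/2$. Hence either $q\le\delta_n/2$ on the whole block, or $q\ge-\delta_n/2$ on the whole block. We treat the first case. The second is the same, with ascending and descending legs exchanged.

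During an ascending leg of a track of rank $k\le n$, the height of the trajectory above the track decreases at rate at least $\delta_k/2$. So the trajectory is within distance $1$ of this leg for a time at most $4/\delta_k=l_k/5$. In one period, made of an ascending and a descending leg, it is within distance $1$ of the track for a time at most $6l_k/5$. An interval $J$ meets at most $|J|/(2l_k)+2$ periods. For $J$ inside the block, the time spent within distance $1$ of the track is therefore at most
\begin{equation}\label{visit}
\tfrac35\big(|J|+4l_k\big).
\end{equation}

Split the set of times in the block at which $a(s,y(s))<1$ into maximal consecutive groups that belong to the same track. Apply \eqref{visit} to the convex hull $J$ of each group. After a group of rank $k$, the trajectory must travel a distance at least $6l_k$ before the next group begins, and this takes time at least $4l_k$. Hence the groups are finite in number, and the term $4l_k$ in \eqref{visit} is covered by the following gap, except for the last group. Summing, we find that $a<1$ for a time at most $\frac35l_n^2+\frac{12}5l_n$ in the block.

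There are $\lfloor(1-t)l_n\rfloor$ complete blocks. Thus
\[
V_{\e'_n}(t,x)\ge l_n^{-3}\lfloor(1-t)l_n\rfloor\big(\tfrac25l_n^2-\tfrac{12}5l_n\big)\to\tfrac25(1-t),
\]
which proves (i).

\medskip\noindent\textbf{Step 3}: Steps 1 and 2 apply to any macroscopic time interval of length $1-t$, because \eqref{BC} involves only the variable $y$. In problem (ii), the pair $(x_1,x_2)$, regarded as a function of $x_3$, is a trajectory of the planar system. The choice $u_3=1$ gives the upper bound. For any control, $x_3$ increases by at least $1-t$, and the cost equals $\int a\,dx_3/u_3\ge\frac12\int a\,dx_3$. This gives the lower bound.
\end{proof}

\subsection{The upper bound on the Lagrangian}

The last example is a periodic variant of Mani\`a's example of the Lavrentiev phenomenon \cite{Man}.

\begin{proof}[Proof of Theorem \ref{counter}(iii)]
Let $\chi\colon\R\to[0,1]$ be continuous and $1$-periodic, equal to $0$ on $[-\frac1{20},\frac1{20}]$ and to $1$ on $[\frac1{10},\frac9{10}]$. Let $\Omega=\R/\Z$, let $y$ be the spatial component of $\zeta$, and for a large constant $\Gamma$ put
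\[
L=1+u^2+\Gamma\,\chi(y+\omega)\min\{1,(x-1-t^{2/3})^2\}\,|u|^7,\qquad\psi=\Gamma\min\{1,|x-2|\}.
\]
Assumptions \ref{a1}--\ref{a3} hold with $L_*=1+u^2$. We write a trajectory from $(0,1)$ as $1+\xi(t)$, where $\xi$ is Lipschitz and $\xi(0)=0$.

Suppose first that $1/\e+\omega\in\Z$. Take $\xi=t^{2/3}$, and replace its initial piece, up to the level $\e/20$, by the chord. The last term of $L$ vanishes along this path, and so does the terminal cost. Hence
\[
V_\e(0,1)\le1+\int_0^1\tfrac49t^{-2/3}dt=\tfrac73 .
\]

Now suppose that $1/\e+\omega\in\frac12+\Z$, and consider any trajectory. If $\xi(1)\le1/2$, its cost is at least $\Gamma/2$. Otherwise, since $\xi<\frac14t^{2/3}$ for small $t>0$, there are $0<t_1<t_2\le1$ such that
\[
\xi(t_1)=\tfrac14t_1^{2/3},\qquad X:=\xi(t_2)=\tfrac12t_2^{2/3},\qquad\tfrac14t^{2/3}\le\xi\le\tfrac12t^{2/3}\ \text{ on }[t_1,t_2].
\]
In particular, $\xi$ crosses $[X/2,X]$ during $[t_1,t_2]$.

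The set $E=\{r\in[X/2,X]:\chi(\frac12+r/\e)=1\}$ has measure at least $cX$, with an absolute constant $c>0$. Indeed, the proportion of $[Y/2,Y]$ that lies outside $(\frac25,\frac35)+\Z$ is a continuous positive function of $Y>0$, with limits $1$ at zero and $\frac45$ at infinity.

Let $S=\{t\in[t_1,t_2]:\xi(t)\in E\}$. Then $\int_S|\dot\xi|\ge cX$ and $|S|\le(2X)^{3/2}$. On $S$ we have $X/2\le t^{2/3}-\xi\le1$. By H\"older's inequality, the cost is at least
\[
\Gamma\,\frac{X^2}4\cdot\frac{(cX)^7}{(2X)^9}=2^{-11}c^7\,\Gamma .
\]
For large $\Gamma$ we conclude that $V_\e(0,1)\ge3$. For every $\omega$, both kinds of $\e$ occur arbitrarily close to zero.
\end{proof}

\end{document}
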